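# A Square-Root Law for Online Prediction on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the "best of both worlds" mistake bound of Herbster, Lever and Pontil can be improved, in the worst case over graphs and for covers of the whole vertex set. Let a non-constant labelling have cut size $\Phi$, and let $\kappa$ be its cut size after each edge is divided by the connectivity between its ends. Suppose that $N$ sets of resistance diameter $\rho$ cover the graph. We give a deterministic polynomial-time algorithm which makes $O(\kappa\log(2+N/\kappa)+\sqrt{\kappa\Phi\rho})$ mistakes. A family of unweighted graphs shows that, for any budget $K\ge 12$ on $\kappa$, this is optimal up to a constant factor, even given the covering numbers at every scale. We also prove a lower bound which holds on every graph and for every kernel: if a family of labellings with $\kappa\le K$ can force $M$ mistakes on any deterministic learner, then its perceptron margin bound is $\Omega(M^2/K)$.

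## 1 Introduction

In online graph labelling a learner is shown a graph whose vertices carry hidden labels in $\{-1,1\}$. An adversary names vertices one at a time, and the learner must guess each label before it is disclosed. The aim is to bound the number $M$ of wrong guesses in terms of the *cut size* $\Phi$, the total weight of the edges whose ends disagree.

Two kinds of bound are well established. The Pounce algorithm [11] makes $O(N+\Phi\rho)$ mistakes if the queried vertices can be covered by $N$ sets of resistance diameter $\rho$. This extends the $O(\Phi R)$ bound of the graph perceptron [15], where $R$ is the resistance diameter of the graph. For unweighted graphs, Herbster, Lever and Pontil [13] arrange the $n$ vertices along a path, the *spine*, and obtain $O(\Phi\log(2+n/\Phi))$ mistakes. They then attach a binary support tree to the spine. This keeps the Pounce bound and also guarantees $O(\Phi\log^2 n\,(\log\log n)^2)$ mistakes.

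Their construction raises two questions. Is the minimum of the two kinds of bound the most that a combination can achieve? And why does the support tree square the logarithm?

We answer both in terms of the *relative cut size* $\kappa$, in which each cut edge is divided by the connectivity between its ends. For non-constant labellings of any connected weighted graph we obtain

$$M=O\Big(\min_{\rho\ge0}\Big\{\kappa\log\Big(2+\frac{\mathcal N(\rho)}{\kappa}\Big)+\sqrt{\kappa\,\Phi\rho}\Big\}\Big),\tag{1}$$

where $\mathcal N(\rho)$ is the covering number of the whole vertex set (Theorem 14). In particular, a graph of edge connectivity $\lambda$ can be learned with $O(\Phi\sqrt{R/\lambda})$ mistakes, which improves the perceptron bound by the factor $\sqrt{\lambda R}\ge1$. Theorem 5 shows that the improvement stops here. Given a budget $K\ge12$ on $\kappa$ and budgets on the covering numbers at all scales, some unweighted graph attains (1).

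The squared logarithm turns out to be a general phenomenon. On any graph, suppose that a family of labellings with $\kappa\le K$ has optimal mistake bound $K\ell$. Then every kernel, and hence every support graph, has margin bound $\Omega(K\ell^2)$ on that family (Theorem 11). Both this result and (1) rest on a support tree which splits intervals of the spine according to their radius in feature space.

**Previous work.** A logarithmic bound was found independently in [6], and trees are treated optimally in [4]. Random spanning trees [4, 5] give $O(\Phi^r\log n)$ expected mistakes, where $\Phi^r$ is the resistance-weighted cut size, and [5] proves a lower bound linear in $\Phi^r$. Up to constants, (1) never exceeds that upper bound, the spine bound, or the Pounce bound for the whole graph. On the graphs of Section 3 it is smaller than all three by an unbounded factor. Connectivity is also exploited by $p$-seminorm interpolation [12], whose logarithmic bounds are quadratic in the cut, and by the per-cluster bounds of [14]. Those bounds involve other parameters, and we do not claim to subsume them.

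The perceptron theorem shows that a margin bound is at least the optimal mistake bound (see [9, Proposition 2.2] for the factorisation norm version). For thresholds on a path, the best margin bound is known to be of order $\log^2 n$ [7]. Theorem 11 extends the lower bound in this special case to every family of labellings of every graph. Borrowed techniques are credited where they are used.

## 2 Preliminaries

Let $\mathcal G=(V,E)$ be a connected graph on $n\ge2$ vertices, with edge weights $A_{ij}>0$ and Laplacian $G$. The effective resistance $r(i,j)=(e_i-e_j)^TG^+(e_i-e_j)$ is a metric, and it does not increase when edges are added. By the Cauchy–Schwarz inequality,

$$(f_i-f_j)^2\le r(i,j)\,f^TGf\qquad\text{for all }f\in\mathbb R^n.\tag{2}$$

We write $R=\max_{i,j}r(i,j)$. The covering number $\mathcal N(\rho)$ is the least number of sets of resistance diameter at most $\rho$ which cover $V$, so that $\mathcal N(0)=n$ and $\mathcal N(R)=1$. The least weight of a cut separating $i$ from $j$ is $\lambda(i,j)$, and $\lambda=\min_{i\ne j}\lambda(i,j)$.

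**Definition 1.** *The cut size, resistance-weighted cut size and relative cut size of $u\in\{-1,1\}^n$ are*

$$\Phi(u)=\sum A_{ij}=\tfrac14u^TGu,\qquad \Phi^r(u)=\sum A_{ij}\,r(i,j),\qquad \kappa(u)=\sum\frac{A_{ij}}{\lambda(i,j)},$$

*where each sum is over the edges with $u_i\ne u_j$.*

**Lemma 2.** *For every non-constant labelling $u$ and every $\rho\ge0$,*

$$1\le\kappa(u)\le\min\{\Phi(u)/\lambda,\ \Phi^r(u),\ \mathcal N(\rho)-1+\Phi(u)\rho\}.$$

*Proof.* Every edge cut by $u$ has $\lambda\le\lambda(i,j)\le\Phi(u)$. Applying (2) to a minimum cut between $i$ and $j$ gives $\lambda(i,j)\ge1/r(i,j)$. This proves all but the last bound.

Call an edge *weak* if $\lambda(i,j)<1/\rho$, where $1/0=\infty$. The other edges contribute at most $\Phi(u)\rho$ to $\kappa(u)$. We choose a sequence of cuts as follows. Among the weak edges which cross no cut chosen so far, take one with least $\lambda(i,j)$, and choose a minimum cut between its ends. The weak edges which cross a chosen cut for the first time have total weight at most $\lambda(i,j)$, and each has connectivity at least $\lambda(i,j)$. Together they contribute at most $1$ to $\kappa(u)$.

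Each chosen cut strictly refines the partition of $V$ generated by its predecessors. Its weight is less than $1/\rho$, so it splits no set of resistance diameter at most $\rho$. Hence the process ends after at most $\mathcal N(\rho)-1$ cuts. $\square$

We assume that no vertex is queried twice, since repeats can be answered from memory. For a family $\mathcal C$ of labellings, $M^*(\mathcal C)$ is the least worst-case number of mistakes of a deterministic learner, that is, the Littlestone dimension of $\mathcal C$ [17].

We combine learners using the Weighted Majority algorithm with factor $\frac12$ [18]. Suppose that the initial weights sum to at most $1$, and that learners of total initial weight at least $p$ each make at most $m$ mistakes. Then Weighted Majority satisfies

$$M\le 2.41\,\big(m+\log_2(1/p)\big).\tag{3}$$

## 3 Limitations of online prediction on well-connected graphs

We modify the octopus graph of [13] in two ways. The tentacles are thickened, which raises the connectivity. They also receive dyadic shortcuts, as in a skip list [20], which lowers the resistance diameter.

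**Definition 3.** *For integers $m,\ell\ge1$, the skip octopus $\mathcal O_{m,\ell}$ has $m$ tentacles. Each has positions $0,1,\dots,2^\ell$, and position $0$ is common to all of them. Every position is a clique on $q=4m\ell$ vertices. Within each tentacle:*

- *consecutive positions are joined by a matching of $\ell$ edges;*
- *for $1\le j\le\ell$, consecutive multiples of $2^j$ are joined by one edge, said to be of level $j$.*

*A threshold labelling selects $t\in\{1,\dots,2^\ell\}$ separately for each tentacle. It labels the positions $p\ge t$ with $+1$ and the others with $-1$.*

**Lemma 4.** *The graph $\mathcal O_{m,\ell}$ is simple and unweighted, with $\lambda\ge\ell$ and $R\le4\ell$. Every threshold labelling satisfies*

$$\Phi=2m\ell,\qquad\kappa\le\Phi/\lambda\le2m,\qquad\Phi R\le8m\ell^2,\qquad\mathcal N(1/\Phi)\le m2^\ell+1.$$

*These labellings can force $m\ell$ mistakes on any deterministic learner, and $m\ell/2$ expected mistakes on any randomised learner.*

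*Proof.* A cut which splits a clique has at least $q-1\ge\ell$ edges. Any other cut contains a whole matching. Thus $\lambda\ge\ell$. In each tentacle a threshold labelling cuts one matching and one edge of each level, so $\Phi=2m\ell$.

There are $m2^\ell+1$ cliques, each of resistance diameter at most $2/q=1/\Phi$. Clearing the lowest non-zero binary digit of a position gives an adjacent position. So any vertex is linked to a fixed vertex at position $0$ through at most $\ell+1$ cliques and $\ell$ edges between them. The resistance between these two vertices is at most $\ell+2(\ell+1)/q\le2\ell$, whence $R\le4\ell$.

The adversary performs a binary search in each tentacle in turn. Each of its $m\ell$ queries halves the set of remaining thresholds in one tentacle, so both labels are always available. It contradicts a deterministic learner every time. Against a randomised learner it draws the thresholds uniformly, which makes the labels independent fair coins. $\square$

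In particular $m\ell\ge\frac14\Phi\sqrt{R/\lambda}$. The same graphs remain extremal when covers at all scales are taken into account.

Let $K\ge1$ and $\nu:[1,\infty)\to[1,\infty)$. Say that a non-constant labelling $u$ of a graph has *type* $(K,\nu)$ if

$$\kappa(u)\le K\qquad\text{and}\qquad\mathcal N(\beta/\Phi(u))\le\nu(\beta)\ \text{ for all }\beta\ge1.$$

We require $K\le\nu(\beta)+\beta$ for all $\beta$, since otherwise Lemma 2 allows $K$ to be lowered without changing the type. Define

$$F(K,\nu)=\inf_{\beta\ge1,\ L\in\{1,2,\dots\}}\Big\{KL+\frac{\nu(\beta)}{2^L}+\frac\beta L\Big\}.$$

**Theorem 5.** *Let $12\le K\le\inf_\beta(\nu(\beta)+\beta)$. There is an unweighted graph on which labellings of type $(K,\nu)$ can force $F(K,\nu)/66$ mistakes on any deterministic learner, and half as many in expectation on any randomised learner.*

*Proof.* Put $m=\lfloor K/12\rfloor$, so that $12m\le K\le24m$. Call $\ell$ *admissible* if every $\beta\ge1$ satisfies

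$$\beta\ge8m\ell^2\qquad\text{or}\qquad\nu(\beta)\ge m2^\ell+1.$$

If $\ell$ is admissible, then by Lemma 4 the threshold labellings of $\mathcal O_{m,\ell}$ have type $(K,\nu)$. The value $\ell=1$ is admissible, for otherwise some $\beta$ has $\nu(\beta)+\beta<10m+1\le K$. All large $\ell$ fail at $\beta=1$.

Let $\ell$ be the largest admissible value. Then some $\beta<8m(\ell+1)^2$ has $\nu(\beta)<m2^{\ell+1}+1$. Taking $L=\ell+1$ gives

$$F(K,\nu)\le24m(\ell+1)+2m+8m(\ell+1)\le66\,m\ell,$$

and Lemma 4 completes the proof. $\square$

We shall see that a single algorithm makes at most $540F(K,\nu)$ mistakes on every labelling of type $(K,\nu)$.

## 4 A linear embedding adapted to connectivity

By a *spine* we mean an unweighted path $\mathcal S$ on the vertex set $V$. Let $\Phi_{\mathcal S}(u)$ be the number of its edges cut by $u$. We obtain spines from a packing of spanning trees, following Karger's use of such packings for minimum cuts [16]. Dividing edges by their connectivities is familiar from graph sparsification [8].

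**Lemma 6.** *One can compute in polynomial time a distribution $p$ on polynomially many spines such that, for every labelling $u$, we have $\Phi_{\mathcal S}(u)\le8\kappa(u)$ with probability at least $\frac12$.*

*Proof.* We use the fractional form of the Tutte–Nash-Williams theorem [19, 21]. If every cut of a capacitated graph has capacity at least $2$, then there is a distribution on spanning trees under which each edge appears with probability at most its capacity. Such a distribution, with polynomial support, can be found in polynomial time [2].

Give edge $(i,j)$ capacity $2A_{ij}/\lambda(i,j)$. By Lemma 2 every cut has capacity at least $2$. The resulting random tree has, in expectation, at most $2\kappa(u)$ edges cut by $u$.

As in [13], list the vertices in order of first appearance in a depth-first tour of the tree. The tour uses each tree edge twice, and passing to a subsequence cannot increase the number of label changes. Hence $\mathbb E\,\Phi_{\mathcal S}(u)\le4\kappa(u)$, and Markov's inequality applies. $\square$

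## 5 Predicting with a radial support tree

Fix a spine and number the vertices along it. Fix also feature vectors $x_1,\dots,x_n$ in the unit ball of a Euclidean space. For an interval $J$ of the spine, let $c(J)$ and $s(J)$ be the centre and the *squared* radius of the smallest ball containing $\{x_i:i\in J\}$.

The centre is a convex combination $\sum\mu_ix_i$ of points on the boundary of that ball, since otherwise a small move towards their convex hull would shrink the ball. Consequently, if a ball with centre $c$ and squared radius $s$ contains the points of $J$, then

$$s\ \ge\ \sum_i\mu_i\|x_i-c\|^2\ =\ s(J)+\|c(J)-c\|^2.\tag{4}$$

Arguments of this kind underlie core-sets for enclosing balls [1], and a related decrease in squared norm drives the induction in [9].

**Definition 7.** *The radial support tree of depth $L\ge1$ has the whole spine as its root, at depth $0$. The children of a node $I$ at depth $d<L$ are obtained by repeatedly removing from $I$ the longest initial interval $J$ with $s(J)\le1-(d+1)/L$. Nodes at different depths are regarded as distinct.*

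*For a child $J$ of $I$, its extension $J^+$ is $J$ together with the next vertex of the spine, except that $J^+=I$ for the last child. We put $z_J=c(J^+)-c(I)$.*

We give the root a fictitious parent with $c=0$ and $s=1$. An interval is *mixed* if it contains both labels, and *pure* otherwise.

**Lemma 8.** *Suppose that $\Phi_{\mathcal S}(u)\le k$, and that $x_i=x_j$ implies $u_i=u_j$. Then:*

*(a) $\|z_J\|^2\le1/L$ for every non-root node $J$;*

*(b) every leaf is pure, and at most $kL$ nodes are mixed;*

*(c) at most $2kL$ nodes have a mixed extension;*

*(d) the sum of $s(\mathrm{parent}(J))-s(J)$ over the mixed nodes $J$ is at most $k$.*

*Proof.* (a) For a last child, $z_J=0$. Otherwise let the parent $I$ have depth $d$. Then $s(I)\le1-d/L$, while $s(J^+)>1-(d+1)/L$ by the maximality of $J$. Apply (4) to $J^+\subseteq I$.

(b) A leaf has $s=0$, so its feature vectors coincide. At each of the other $L$ depths the nodes are disjoint, and each mixed node contains a cut edge of the spine.

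(c) At each depth the extensions of the non-last children share no spine edge, so at most $k$ of them are mixed. A last child has a mixed extension only if its parent is mixed, which accounts for at most $kL$ further nodes.

(d) The terms are non-negative. The nodes containing a given cut edge form a chain from the root, along which the terms telescope to at most $1$. These chains, of which there are at most $k$, cover all mixed nodes. $\square$

**Definition 9.** *A descent algorithm keeps each node blank, closed with a label, or open. All nodes start blank, and after the first trial the root is closed with the first label. On each later trial, let $J$ be the shallowest node which contains the query and is not open.*

- *If $J$ is closed, predict its label. After a mistake, open $J$.*
- *If $J$ is blank, predict by a rule to be specified. Then close $J$ with the revealed label.*

Open nodes are mixed, so under the hypotheses of Lemma 8 no leaf is opened and $J$ always exists. Each node is used at most once while blank, and its parent is then open. Writing $M_0$ for the number of mistakes at blank nodes, we have

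$$M\le1+kL+M_0.\tag{5}$$

Our first rule is a perceptron with a separate offset for each open node. The offsets play the part of the reference vertices in Pounce [11].

**Theorem 10.** *There is a descent algorithm, running in time polynomial in $L$ and the size of the Gram matrix of the $x_i$, with the following guarantee. If $\Phi_{\mathcal S}(u)\le k$ and $u_i=\langle w^*,x_i\rangle$ for all $i$, then*

$$M\le11kL+\frac{2\|w^*\|^2}{L}+1.$$

*Proof.* For a blank node $J$ with parent $I$, let $\phi_J=(\sqrt L\,z_J,\ e_I)$, where the $e_I$ are orthonormal vectors indexed by nodes. By Lemma 8(a), $\|\phi_J\|^2\le2$. Starting from $W=0$, predict $\operatorname{sgn}\langle W,\phi_J\rangle$, and after a mistake with true label $y$ add $y\phi_J$ to $W$. Each update increases $\|W\|^2$ by at most $2$, so at the end $\|W\|^2\le2M_0$.

Consider

$$\theta=\Big(\frac{w^*}{\sqrt L},\ \sum_{I\text{ mixed}}\langle w^*,c(I)\rangle\,e_I\Big).$$

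For any interval $I$, the number $\langle w^*,c(I)\rangle$ is a convex combination of labels in $I$. Hence $\|\theta\|^2\le\|w^*\|^2/L+kL$.

At a blank node we have $y\langle\theta,\phi_J\rangle=y\langle w^*,c(J^+)\rangle$. This equals $1$ if $J^+$ is pure, and is at least $-1$ in any case. By Lemma 8(c),

$$M_0-4kL\le\langle\theta,W\rangle\le\|\theta\|\sqrt{2M_0}\le\|\theta\|^2+M_0/2.$$

Thus $M_0\le10kL+2\|w^*\|^2/L$, and (5) gives the bound. Each enclosing ball is found by a convex quadratic program in the Gram matrix, and the remaining steps use only inner products. $\square$

We now turn the construction into a lower bound on kernels. Given any feature vectors, scaled to lie in the unit ball, the *margin bound* of a family $\mathcal C$ is

$$B=\max_{u\in\mathcal C}\ \min\{\|w\|^2:\ u_i\langle w,x_i\rangle\ge1\text{ for all }i\}.$$

This is the usual mistake bound for the kernel perceptron, so $B\ge M^*(\mathcal C)$. On a graph much more is true.

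**Theorem 11.** *Let $K\ge1$, and let $\mathcal C$ be any non-empty family of labellings of a connected weighted graph with $\kappa(u)\le K$ for all $u\in\mathcal C$. For every choice of feature vectors, the margin bound satisfies*

$$B\ \ge\ \frac{M^*(\mathcal C)^2}{180^2\,K}.$$

*Proof.* We may assume that $B$ is finite, and we must give a learner which makes at most $180\sqrt{KB}$ mistakes. Put $k=8K$. If $B\le k$, the perceptron makes at most $B\le\sqrt{8KB}$ mistakes. So assume $B>k$, and put

$$Q=\sqrt{kB}\ge8,\qquad L=\lceil\sqrt{B/k}\,\rceil.$$

Then $kL\le2Q$ and $B/L\le Q$.

Let $u\in\mathcal C$ be the target, let $w^*$ witness its margin, and write $f(x)=\langle w^*,x\rangle$. The offsets $f(c(I))$ may now be large, so the proof of Theorem 10 does not apply. We first describe a descent algorithm which reads advice from a binary tape. We then remove the advice by enumeration, in the manner of [3].

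Fix a spine with $\Phi_{\mathcal S}(u)\le k$. The algorithm keeps a vector $w$, initially $0$. For each open node $I$ it keeps a number $b_I$ with

$$|b_I-f(c(I))|\le\tfrac12.\tag{6}$$

The fictitious parent of the root has $b=0$.

The vector $w$ changes only by *steps* $w\leftarrow w+\sigma az/\delta$, where

$$\sigma\in\{-1,1\},\qquad\|z\|^2\le\delta,\qquad\sigma\langle w^*-w,z\rangle\ge a\ge0.$$

Expanding the square shows that a step reduces $\|w^*-w\|^2$ by at least $a^2/\delta$. Therefore

$$\sum_{\text{steps}}a^2/\delta\le B.\tag{7}$$

*Blank nodes.* At a blank node $J$ with parent $I$, predict $\operatorname{sgn}(b_I+\langle w,z_J\rangle)$. After a mistake, read one bit which says whether $J^+$ is pure. If it is, then the true label $y$ satisfies

$$yf(c(J^+))\ge1\qquad\text{and}\qquad y(b_I+\langle w,z_J\rangle)\le0.$$

With (6), these give $y\langle w^*-w,z_J\rangle\ge\frac12$, and we take a step with $(\sigma,a,z,\delta)=(y,\frac12,z_J,1/L)$. By (7) there are at most $4B/L$ such steps. Lemma 8(c) then gives

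$$M_0\le2kL+4B/L\le8Q.$$

*Opening a node.* When a node $J$ with parent $I$ is opened, put

$$z=c(J)-c(I),\qquad\delta_J=s(I)-s(J)+1/L.$$

By (4), $\|z\|^2\le\delta_J$. Read an integer $h$ nearest to $f(c(J))-b_I-\langle w,z\rangle$, and set $b_J=b_I+\langle w,z\rangle+h$. Then (6) holds for $J$, and

$$|\langle w^*-w,z\rangle-h|=\big|(f(c(J))-b_J)-(f(c(I))-b_I)\big|\le1.$$

Put $a_J=\max\{|h|-1,0\}$. If $h\ne0$, take a step with parameters $(\operatorname{sgn}h,a_J,z,\delta_J)$.

In signed unary notation, $h$ occupies $|h|+2\le a_J+3$ bits. Lemma 8(b) and (d) give $\sum\delta_J\le2k$, where the sum is over the opened nodes. By (7) and the Cauchy–Schwarz inequality, $\sum a_J\le\sqrt{2kB}$.

*Removing the advice.* With correct advice, the algorithm makes at most $1+10Q$ mistakes, by (5). The number of bits it reads is at most

$$M_0+3kL+\sqrt{2kB}\le15.5\,Q.$$

Run Weighted Majority over all pairs consisting of a spine $\mathcal S$ from Lemma 6 and a tape of length $T=\lfloor15.5Q\rfloor$, with initial weights $p(\mathcal S)2^{-T}$. An exhausted tape returns zeros. On any trial sequence, the pairs with $\Phi_{\mathcal S}(u)\le k$ and correct advice have total initial weight at least $2^{-T-1}$. By (3),

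$$M\le2.41\,(25.5\,Q+2)\le180\sqrt{KB}.\qquad\square$$

The theorem covers every support graph. Let $\mathcal H$ be any connected weighted graph whose vertex set contains $V$, with Laplacian $H$ and resistance diameter $R_{\mathcal H}$. Extend each $u\in\mathcal C$ to a real labelling $\bar u$ of $\mathcal H$, and write $\Phi_{\mathcal H}(\bar u)=\frac14\bar u^TH\bar u$. The vectors

$$x_i=\tfrac1{\sqrt2}\big(R_{\mathcal H}^{-1/2}(H^+)^{1/2}(e_i-e_1),\ 1\big),\qquad w=\sqrt2\,\big(R_{\mathcal H}^{1/2}H^{1/2}\bar u,\ u_1\big)$$

satisfy $\|x_i\|\le1$ and $\langle w,x_i\rangle=u_i$. Hence

$$8\max_{u\in\mathcal C}\Phi_{\mathcal H}(\bar u)\,R_{\mathcal H}+2\ \ge\ B\ \ge\ \frac{M^*(\mathcal C)^2}{180^2K}.$$

For the thresholds of a path, the right-hand side has order $\log^2n$, which accounts for the squared logarithm in [13]. Taking $\mathcal H=\mathcal G=\mathcal O_{m,\ell}$ shows that Theorem 11 is tight up to a constant for all $m$ and $\ell$.

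The parameter $K$ cannot be replaced by the VC dimension. The indicators of root-to-leaf paths in a complete binary tree of depth $d$ have VC dimension $1$ and $M^*\ge d$. Yet the features $(e_i,1)/\sqrt2$ give them margin bound $O(d)$.

## 6 Prediction with a cover

We now match Theorem 5 with an efficient algorithm. The Laplacian will describe the labelling within each cluster, and a truncated dyadic hierarchy will describe the labels of the cluster centres. The hierarchy is a variant of the binary support tree of [13]. It incurs a squared logarithm, but Theorem 10 removes the square.

**Lemma 12.** *Given a spine $\mathcal S$ and integers $1\le N\le n$ and $L\ge1$, one can construct vectors $x_i$ in the unit ball with the following property. Whenever $1\le\Phi_{\mathcal S}(u)\le k$ and $\mathcal N(\rho)\le N$, there is a $w^*$ with $u_i=\langle w^*,x_i\rangle$ for all $i$ and*

$$\|w^*\|^2\le8\Phi(u)\rho+\frac{4LN}{2^L}+8kL^2.$$

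*Their Gram matrix is computable in time polynomial in $L$ and the size of the graph.*

*Proof.* Choose $N$ centres by farthest-point traversal [10] in the resistance metric. Let $\pi(i)$ be a nearest centre to $i$, and let $\rho_N=\max_ir(i,\pi(i))$. We claim that $\rho_N\le\rho$. This is clear if $N=n$. Otherwise the centres and a vertex farthest from them are $N+1$ vertices at pairwise distance at least $\rho_N$, and two of them lie in the same set of the cover.

Put $\xi_i=(G^+)^{1/2}(e_i-e_{\pi(i)})$. Then

$$\|\xi_i\|^2\le\rho_N,\qquad\langle G^{1/2}u,\xi_i\rangle=u_i-u_{\pi(i)}.$$

Number the centres $0,\dots,N-1$ in spine order. For $0\le j<L$, a *block of level $j$* consists of the centres whose numbers $a$ share a value of $\lfloor a/2^j\rfloor$. Use one coordinate for each block of each level, and let $\psi_i$ be the indicator vector of the $L$ blocks containing $\pi(i)$.

Define a vector $g$ on the blocks. On a block of level $L-1$, its value is the label of the block's first centre. On any other block, its value is the label of the block's first centre minus the label of the first centre of the enclosing block one level up. By telescoping, $\langle g,\psi_i\rangle=u_{\pi(i)}$.

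Below the top level, $g$ is non-zero only on second halves of blocks which contain both labels. Each level has at most $k$ such blocks, so

$$\|g\|^2\le\lceil N/2^{L-1}\rceil+4k(L-1)\le2N/2^L+4kL.$$

The lemma follows on taking

$$x_i=\Big(\frac{\xi_i}{\sqrt{2\rho_N}},\ \frac{\psi_i}{\sqrt{2L}}\Big),\qquad w^*=\big(\sqrt{2\rho_N}\,G^{1/2}u,\ \sqrt{2L}\,g\big),$$

with the first components omitted if $\rho_N=0$. $\square$

**Definition 13.** *The radial spine algorithm runs Weighted Majority with one learner for each spine $\mathcal S$ of Lemma 6 and each pair $N,L\in\{1,\dots,n\}$. That learner is the algorithm of Theorem 10, with depth $L$ and the features of Lemma 12. Its initial weight is $p(\mathcal S)/(4N^2L^2)$.*

The algorithm is deterministic and has no parameters. For rational edge weights all the Gram matrices are rational, and it runs in polynomial time.

**Theorem 14.** *On any connected weighted graph, and for any non-constant labelling $u$ consistent with the trials, the radial spine algorithm satisfies*

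$$M\le540\min_{\rho\ge0,\ L\in\{1,2,\dots\}}\Big\{\kappa(u)L+\frac{\mathcal N(\rho)}{2^L}+\frac{\Phi(u)\rho}{L}\Big\}.\tag{8}$$

*In particular it satisfies (1), and it makes at most $540F(K,\nu)$ mistakes on labellings of type $(K,\nu)$.*

*Proof.* Fix $\rho$ and $L$, and write $\kappa=\kappa(u)$, $\Phi=\Phi(u)$ and $N=\mathcal N(\rho)$. Since $M\le n$ and $\kappa\ge1$, we may assume $L\le n$.

By Theorem 10 and Lemma 12, each learner with parameters $N,L$ and $\Phi_{\mathcal S}(u)\le8\kappa$ makes at most

$$216\,\kappa L+\frac{8N}{2^L}+\frac{16\Phi\rho}L+1$$

mistakes. By Lemma 6 these learners have total initial weight at least $1/(8N^2L^2)$. Since $\log_2N\le L+N/2^L$ and $\log_2L\le L$,

$$\log_2(8N^2L^2)\le3+4L+2N/2^L.$$

Inequality (3) now gives

$$M\le2.41\,\big(224\,\kappa L+10N/2^L+16\Phi\rho/L\big),$$

which proves (8). For (1), take $L=\lceil\max\{\log_2(1+N/\kappa),\sqrt{\Phi\rho/\kappa}\}\rceil$. For the last claim, take $\rho=\beta/\Phi$. $\square$

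Under the hypotheses of Theorem 5, the minimax number of mistakes for type $(K,\nu)$, in the worst case over graphs, is therefore $\Theta(F(K,\nu))$. This holds with or without edge weights, and with or without randomisation.

We close by comparing (1) with earlier bounds. Taking $\rho=0$ and using Lemma 2 recovers $O(\Phi\log(2+n/\Phi))$ for unweighted graphs, and $O(\Phi^r\log n)$ in general. Next let $P=\min_\rho\{\mathcal N(\rho)+\Phi\rho\}$, which is the order of the Pounce bound for the whole graph. Lemma 2 gives $\kappa\le P$. Since $\log(2+x)=O(1+\sqrt x)$, bound (1) implies

$$M=O\big(\sqrt{\kappa P}\big).\tag{9}$$

This is always $O(P)$. As $P\le1+\Phi R\le2\Phi R$, it is also $O(\Phi\sqrt{R/\lambda})$.

On the threshold labellings of $\mathcal O_{m,\ell}$, bound (9) is $O(m\ell)$, whereas each of the three earlier bounds is $\Omega(m\ell^2)$:

- **The spine bound.** We have $\Phi=2m\ell$ and $n/\Phi\ge2^\ell$.
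- **The Pounce bound.** Lemma 4 and (9) give $m\ell=O(\sqrt{mP})$.
- **The random spanning tree bound.** Consider an edge of level $j>\ell/2$. One of its ends lies at an odd multiple $p$ of $2^j$. Let $f$ equal $\max\{0,1-|p'-p|/2^j\}$ at position $p'$ of that tentacle, and $0$ elsewhere. Then $f^TGf\le2\ell/2^j+\sum_{i=1}^j2^{i-j+1}\le6$, so by (2) the edge has effective resistance at least $\frac16$. Hence $\Phi^r\ge m\ell/12$, while $\log_2n\ge\ell$.

The bounds of [11, 13] need a cover only of the vertices that turn out to be queried. That refinement is impossible in (1), because binary search on a path forces $\ell$ mistakes with $\kappa=1$ while querying only $\ell$ vertices. However, adding Pounce to the pool of Definition 13 with constant weight retains its bound alongside (8), up to constant factors.

## 7 Conclusion

A spine and a resistance cover can together achieve more than the better of their separate guarantees. For covers of the whole graph, the optimal worst-case bound is logarithmic in the number of clusters and grows as the square root of their diameter, and the skip octopus attains it. The radial support tree behind the upper bound also shows that, on every graph, a margin bound must square the optimal number of mistakes per unit of relative cut. We have not optimised the constants or the running time, and we do not know whether (1) can be achieved in the near-linear time of prediction on a single spine.

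## References

[1] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

[2] F. Barahona. Packing spanning trees. *Mathematics of Operations Research*, 20:104–115, 1995.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[4] N. Cesa-Bianchi, C. Gentile, and F. Vitale. Fast and optimal prediction on a labeled tree. In *COLT*, 2009.

[5] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *Journal of Machine Learning Research*, 14, 2013. arXiv:1212.5637.

[6] J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.

[7] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51:263–281, 2003.

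[8] W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi. A general framework for graph sparsification. In *STOC*, 2011.

[9] M. K. Goh and H. Hatami. Block complexity and idempotent Schur multipliers. arXiv:2506.21752, 2025.

[10] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[11] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *ALT*, pages 54–69, 2008.

[12] M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In *COLT*, 2009.

[13] M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS 21*, 2008.

[14] M. Herbster, S. Pasteris, and S. Ghosh. Online prediction at the limit of zero temperature. In *NIPS 28*, pages 2935–2943, 2015.

[15] M. Herbster and M. Pontil. Prediction on a graph with a perceptron. In *NIPS 19*, pages 577–584, 2007.

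[16] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47:46–76, 2000.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[18] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[19] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.

[20] W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 33:668–676, 1990.

[21] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36:221–230, 1961.
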